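# Mixture of Many Zero-Compute Experts: A Pythagorean Proof of the High-Rate Error Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the high-rate formula of Dar (2025) for the approximation error of a mixture of constant experts. On each expert region, we rescale the linear Taylor term of the regression function by a ratio of input densities, which makes it exactly orthogonal to the constants. One application of the Pythagorean theorem then gives (i) the asymptotic value of the optimal expert and (ii) the asymptotic error of the region. The argument is the same in every dimension and never differentiates the input density. We also derive the error-minimizing segment densities and shorten the proof of the estimation-error bound, so that all of Dar's theorems are recovered at full strength.

**Keywords:** Mixture of experts, high-rate quantization, histogram regression, approximation error, orthogonal projection.

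## 1. Introduction

A mixture of experts (MoE) divides a prediction task among several sub-models, and a router decides which of them handle each input. In the simplest sparse design, the router selects one expert and that expert returns a stored number. The predictor is then piecewise constant, and its accuracy depends on the number, sizes and shapes of the pieces.

Dar (2025) studied this zero-compute model for regression by means of high-rate quantization theory. The main theorem of that work, in its Section 5.1, determines the optimal experts and their test error when the regions are small. Its one-dimensional error formula is a special case of this theorem. Its integral formulas, its choice of segment density, and the approximation side of its learning tradeoff all rest on the theorem.

The original proof expands the regression function, the input density and their product, and follows the remainders through a quotient and then through the error integral. In this paper, we replace that calculation by an orthogonality relation. The two conclusions of the theorem correspond to the two legs of a right triangle whose hypotenuse is a first-order remainder, so bounding the hypotenuse proves both.

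Our contributions are as follows.

1. A simpler proof of the main theorem (Theorem 4 below), given in full in Appendix A.1. Its analytic ingredients are uniform continuity and the mean value theorem. The one-dimensional theorem needs no separate argument.
2. A self-contained derivation of the consequences for the segment density. These steps are classical. In one dimension, we also check that the resulting formula is the asymptotic optimum over all interval segmentations.
3. A simpler proof of the estimation-error bound, with smaller constants, that needs no lower-tail bound on the number of examples routed to an expert.

## 2. Related Work

### 2.1 Theory for Zero-Compute Experts

The model and the results reproved here are those of Dar (2025); our section pointers refer to the version that includes the two-dimensional bisection algorithm. To our knowledge, its Appendix E.1 is the only earlier proof of Theorem 4 in this generality. Section 5.2 compares the two proofs. Other recent MoE theory, such as the oracle inequalities of Ghosh et al. (2026), concerns the statistical cost of learning gates and experts, which is a different question.

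### 2.2 High-Rate Quantization and Free-Knot Approximation

The integral formula for the error of a fine scalar quantizer is due to Bennett (1948), and its minimizing density to Panter and Dite (1951). Gersho (1979) and Na and Neuhoff (1995) developed the vector case. Our passage from sums to integrals is the one used in this literature and by Dar.

Misra et al. (2011, Theorem 6) obtained the one-dimensional integral formula for a function of a quantized source. They treat companding quantizers, assume second derivatives outside a small exceptional set, and approximate the function by its tangent on each cell. For a uniform input density and a sufficiently smooth function, Corollary 3 below is a classical free-knot result; see Barrow and Smith (1978).

### 2.3 Partitioning Estimators

The idea closest to our proof appears in Cattaneo et al. (2020, condition (2.3) and Lemma 3.1). They write the bias of a partitioning estimator as a leading approximation term minus its projection. The projection is negligible when the leading term is approximately orthogonal to the model under Lebesgue measure. They allow a merely continuous density, but assume quasi-uniform polyhedral partitions and Hölder continuous derivatives, so their result does not contain Theorem 4. We share their use of orthogonality. Our step is to modify the leading term so that it is exactly orthogonal under the input distribution, which leaves no projection of it to estimate.

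For the estimation error, conditioning on the routing and averaging over a binomial count is a standard device (Györfi et al., 2002, Chapter 4). We apply it to the inequality of Hoeffding (1963). Deviation bounds for more general local averaging rules are given by Bettinger et al. (2026).

## 3. Model and Problem Definition

Fix $d\ge1$ and let $Q=[0,1]^d$. The data model is
$$y=\beta(x)+\epsilon ,$$
where $x$ has a positive continuous density $p$ on $Q$, the function $\beta$ is continuously differentiable on $Q$, and the noise $\epsilon$ is independent of $x$ with mean zero and variance $\sigma_\epsilon^2$. Dar assumes in addition that $p$ is continuously differentiable. We write $|\cdot|$ for the Euclidean norm, and all integrals are with respect to Lebesgue measure.

A *segmentation* is a partition of $Q$ into measurable regions $A_1,\dots,A_m$ of positive volumes $V_1,\dots,V_m$. The regions need not be connected. The MoE predicts a constant $c_i$ on $A_i$. The probability, center and second-moment matrix of $A_i$ are
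$$\rho_i=\int_{A_i}p,\qquad x_i=\frac1{V_i}\int_{A_i}x\,dx,\qquad J_i=\int_{A_i}(x-x_i)(x-x_i)^T\,dx .$$
Its moment of inertia $I_i$ and normalized moment $M_i$ are defined by
$$I_i=\int_{A_i}|x-x_i|^2\,dx=d\,M_i\,V_i^{1+2/d}. \tag{1}$$

Let $\|f\|_i^2=\int_{A_i}f^2p$. We use the Pythagorean theorem in the following form, obtained by expanding the square: for every constant $b$,
$$\int_{A_i}fp=0\quad\Longrightarrow\quad\|f+b\|_i^2=\|f\|_i^2+\rho_i b^2. \tag{2}$$

Define $c_i^{\rm opt}=\rho_i^{-1}\int_{A_i}\beta p$. Because the noise is centered and independent of $x$, the mean squared test error of the MoE is $\sigma_\epsilon^2+\sum_i\|\beta-c_i\|_i^2$. Applying (2) to $f=\beta-c_i^{\rm opt}$ gives
$$\mathcal E_{\rm test}=\mathcal E_{\rm app}+\sum_{i=1}^m\rho_i\,(c_i-c_i^{\rm opt})^2,\qquad\text{where}\quad \mathcal E_{\rm app}=\sigma_\epsilon^2+\sum_{i=1}^m\|\beta-c_i^{\rm opt}\|_i^2. \tag{3}$$
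Thus the $c_i^{\rm opt}$ are the optimal experts, and $\mathcal E_{\rm app}$ is the *approximation error* of the segmentation.

The results on segment densities involve
$$w=p\,|\nabla\beta|^2,\qquad Z=\int_Q w^{d/(d+2)},\qquad \lambda^*=\frac{w^{d/(d+2)}}{Z}.$$
Whenever $\lambda^*$ appears, $\beta$ is assumed nonconstant, so that $Z>0$. If $\beta$ is constant, then $w\equiv0$, every density is a minimizer, and $\mathcal E_{\rm app}=\sigma_\epsilon^2$. In integrands we use the conventions $0/0=0$ and $s/0=\infty$ for $s>0$.

The asymptotic statements concern a sequence of segmentations, one for each $m$, as $m\to\infty$. Two assumptions on this sequence are used in all dimensions.

**Assumption 1** (small regions). $\max_i\operatorname{diam}(A_i)\to0$.

**Assumption 2** (segment density). The functions $\lambda_m$, equal to $1/(mV_i)$ on $A_i$, converge uniformly on $Q$ to a positive continuous function $\lambda$.

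## 4. Approximation Error for One-Dimensional Inputs

In this section, $d=1$ and each $A_i$ is an interval of length $\Delta_i$ with midpoint $x_i$. The results are deduced from the multidimensional ones in Appendix B.

### 4.1 Optimal Experts on Small Intervals

**Theorem 1** (Dar, 2025, Section 4.1). *Under Assumption 1, $c_i^{\rm opt}=\beta(x_i)+o(\Delta_i)$ uniformly in $i$, and*
$$\mathcal E_{\rm app}=\sigma_\epsilon^2+\frac1{12}\sum_{i=1}^m p(x_i)\beta'(x_i)^2\Delta_i^3+o\Big(\sum_{i=1}^m\Delta_i^3\Big).$$

### 4.2 Optimizing the Segmentation

**Theorem 2** (Dar, 2025, Section 4.2). *Under Assumptions 1 and 2,*
$$\mathcal E_{\rm app}=\sigma_\epsilon^2+\frac1{12m^2}\int_0^1\frac{w}{\lambda^2}+o(m^{-2}). \tag{4}$$
*Among all probability densities $\lambda$ on $[0,1]$, the integral is minimized by $\lambda^*=w^{1/3}/Z$, and its minimum is $Z^3$.*

The minimizer vanishes wherever $\beta'$ does, so it may fail Assumption 2. The minimal value is nevertheless the true asymptotic optimum. The next statement records this and is not used elsewhere in the paper.

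**Corollary 3.** *The infimum of $\mathcal E_{\rm app}$ over all segmentations of $[0,1]$ into $m$ intervals is*
$$\sigma_\epsilon^2+\frac{Z^3}{12m^2}+o(m^{-2}).$$

## 5. Approximation Error for Multidimensional Inputs

### 5.1 The Error Formula and Its Upper Bound

For $d>1$, the volume of a region does not control its moment of inertia. The following assumption lets the remainders be expressed through volumes.

**Assumption 3** (bounded moments). $\sup_{m,i}M_i<\infty$.

**Theorem 4** (main theorem; Dar, 2025, Section 5.1). *Under Assumptions 1 and 3, uniformly in $i$,*
$$c_i^{\rm opt}=\beta(x_i)+o\big(V_i^{1/d}\big). \tag{5}$$
*The test error of these experts satisfies*
$$\mathcal E_{\rm app}=\sigma_\epsilon^2+\sum_{i=1}^m p(x_i)\,\nabla\beta(x_i)^TJ_i\nabla\beta(x_i)+o\Big(\sum_{i=1}^mV_i^{1+2/d}\Big), \tag{6}$$
*and consequently*
$$\mathcal E_{\rm app}\le\sigma_\epsilon^2+d\sum_{i=1}^m p(x_i)\,|\nabla\beta(x_i)|^2M_iV_i^{1+2/d}+o\Big(\sum_{i=1}^mV_i^{1+2/d}\Big). \tag{7}$$

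The proof is in Appendix A.1.

### 5.2 Differences Between the Two Proofs

The linear term $\nabla\beta(x_i)^T(x-x_i)$ has mean zero on $A_i$ under Lebesgue measure, but generally not under $p$. The original proof handles this mismatch by expansion. It expands $p$ and $\beta p$ to first order, bounds the integrated remainders by a first moment of the region, and expands their quotient to obtain (5). It then substitutes (5) into the error and multiplies a squared three-term expansion by another three-term expansion. The estimates of the resulting cross terms are omitted there because of their length. A remaining cubic term is bounded by a third moment.

We remove the mismatch at the start by using
$$t_i(x)=\frac{p(x_i)}{p(x)}\,\nabla\beta(x_i)^T(x-x_i). \tag{8}$$
The density cancels in $\int_{A_i}t_ip$, so this integral is exactly zero. By (2),
$$\rho_i\big(c_i^{\rm opt}-\beta(x_i)\big)^2+\|\beta-c_i^{\rm opt}-t_i\|_i^2=\|\beta-\beta(x_i)-t_i\|_i^2 .$$
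The right side is small by continuity of $p$ and $\nabla\beta$. The first term on the left gives (5), and the second gives (6). The gradient of $p$, the product and quotient expansions, the first and third moments, and the substitution of (5) into the error are all avoided.

### 5.3 The Segment Density that Minimizes the Upper Bound

**Assumption 4** (moment profile). The functions $\mu_m$, equal to $M_i$ on $A_i$, converge uniformly on $Q$ to a positive continuous function $\mu$.

**Corollary 5** (Dar, 2025, Section 5.1). *Under Assumptions 1–4, $\mathcal E_{\rm app}\le\mathcal E_{\rm bound}+o(m^{-2/d})$, where*
$$\mathcal E_{\rm bound}=\sigma_\epsilon^2+\frac d{m^{2/d}}\int_Q\frac{w\,\mu}{\lambda^{2/d}} .$$

**Theorem 6** (Dar, 2025, Section 5.2). *Suppose that $\mu$ is a constant $\mu_d>0$. Among all probability densities $\lambda$ on $Q$, the formula $\mathcal E_{\rm bound}$ is minimized by $\lambda^*$, uniquely up to null sets, and its minimum is*
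$$\sigma_\epsilon^2+\frac{d\,\mu_d}{m^{2/d}}\,Z^{1+2/d}.$$

See Appendices A.2 and A.3 for the proofs. As in the original, Theorem 6 minimizes a bound. It does not assert that a segmentation with this density and moment profile exists.

## 6. Learning the Constant Experts

Fix a segmentation and draw $n$ independent examples from the data model. Let $n_i$ be the number of inputs in $A_i$. If $n_i>0$, the least-squares expert $\widetilde c_i$ is the average of the corresponding outputs. If $n_i=0$, it may be set arbitrarily. By (3), the learned MoE has test error $\mathcal E_{\rm app}+\mathcal E_{\rm est}$, where
$$\mathcal E_{\rm est}=\sum_{i=1}^m\rho_i\,(\widetilde c_i-c_i^{\rm opt})^2 .$$

**Theorem 7.** *The learned experts satisfy $\mathbb E[\widetilde c_i\mid n_i>0]=c_i^{\rm opt}$. Suppose also that the noise takes values in an interval of length $R_\epsilon$, and put $R_i=\sup_{A_i}\beta-\inf_{A_i}\beta+R_\epsilon$.*

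*(a) Let $\delta\in(0,1)$. If $n\min_i\rho_i\ge2\ln(2m/\delta)$, then with probability at least $1-\delta$,*
$$\mathcal E_{\rm est}\le\frac{\ln(2m/\delta)}{n}\sum_{i=1}^mR_i^2 .$$

*(b) Let $\gamma\ge0$ and $\widetilde\delta\in(0,1)$. If $n\rho_i\ge8\ln(1/\widetilde\delta)$, then with probability at least $1-2e^{-\gamma^2}-\widetilde\delta$,*
$$|\widetilde c_i-c_i^{\rm opt}|\le\frac{\gamma R_i}{\sqrt{n\rho_i}} .$$

The proof is in Appendix C. The unbiasedness and part (b) are results of Dar (2025, Section 6). Part (a) implies the final theorem of that section, which assumes $n\min_i\rho_i\ge8\ln(2m/\delta)$ and gives the bound $\frac mn\ln(4m/\delta)\max_iR_i^2$. The original proof reaches that bound through part (b), whereas our proof of (a) is direct.

For a fixed data model with bounded noise, Corollary 5 and part (a) recover the tradeoff in the number of experts. Under their hypotheses, with probability at least $1-\delta$,
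$$\mathcal E_{\rm test}\le\sigma_\epsilon^2+O\big(m^{-2/d}\big)+O\Big(\frac{m\ln(2m/\delta)}{n}\Big).$$

## 7. Conclusion

Once the linear term of the regression function is rescaled by the input density, the optimal experts and their error both follow from one Pythagorean identity. The resulting local estimate holds for any measurable region of positive volume. Assumptions on shapes and segment densities enter only when that estimate is rewritten in terms of volumes or integrals. Optimizing region shapes and learning the segmentation, both raised by Dar, are not addressed here.

## Appendix A. Proofs for Multidimensional Inputs

### A.1 Proof of Theorem 4: The Optimal Experts and Their Error

Let $G=\max_Q|\nabla\beta|$ and $r=\max_i\operatorname{diam}(A_i)$, and define
$$\eta=\sup\Big\{|\nabla\beta(x)-\nabla\beta(z)|+\Big|\frac{p(z)}{p(x)}-1\Big|\ :\ x,z\in Q,\ |x-z|\le r\Big\}.$$
Then $\eta\le2G+\max p/\min p$, and $\eta\to0$ as $r\to0$ by uniform continuity. All constants in $O(\cdot)$ below depend only on $G$, $\min p$ and $\max p$.

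Let $\ell_i(x)=\nabla\beta(x_i)^T(x-x_i)$, so that (8) reads $t_i=p(x_i)\ell_i/p$. Since $x_i$ is an average of points of $A_i$, it lies in $Q$, and $|x-x_i|\le r$ for $x\in A_i$. For such $x$, the mean value theorem on the segment $[x_i,x]\subseteq Q$ gives
$$|\beta-\beta(x_i)-t_i|\le|\beta-\beta(x_i)-\ell_i|+|\ell_i-t_i|\le(1+G)\,\eta\,|x-x_i|. \tag{9}$$

By the definitions of $x_i$ and $c_i^{\rm opt}$,
$$\int_{A_i}t_i\,p=p(x_i)\int_{A_i}\ell_i=0,\qquad\int_{A_i}(\beta-c_i^{\rm opt})\,p=0 .$$
We may therefore apply (2) with $f=\beta-c_i^{\rm opt}-t_i$ and $b=c_i^{\rm opt}-\beta(x_i)$. Together with (9), this gives
$$\rho_i\big(c_i^{\rm opt}-\beta(x_i)\big)^2+\|\beta-c_i^{\rm opt}-t_i\|_i^2=\|\beta-\beta(x_i)-t_i\|_i^2=O(\eta^2I_i). \tag{10}$$

**The expert.** Since $\rho_i\ge V_i\min p$, the bound on the first term of (10) yields
$$c_i^{\rm opt}=\beta(x_i)+O\big(\eta\sqrt{I_i/V_i}\big). \tag{11}$$

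**The error.** By the triangle inequality, the bound on the second term of (10) yields
$$\|\beta-c_i^{\rm opt}\|_i=\|t_i\|_i+O\big(\eta\sqrt{I_i}\big). \tag{12}$$
To evaluate $\|t_i\|_i$, note that $t_i^2p=(1+O(\eta))\,p(x_i)\ell_i^2$ on $A_i$, and that
$$\int_{A_i}\ell_i^2=\nabla\beta(x_i)^TJ_i\nabla\beta(x_i)\le|\nabla\beta(x_i)|^2I_i \tag{13}$$
by the Cauchy–Schwarz inequality in $\mathbb R^d$. Hence $\|t_i\|_i^2=p(x_i)\int_{A_i}\ell_i^2+O(\eta I_i)$, and in particular $\|t_i\|_i=O(\sqrt{I_i})$. Squaring (12) now gives
$$\|\beta-c_i^{\rm opt}\|_i^2=p(x_i)\,\nabla\beta(x_i)^TJ_i\nabla\beta(x_i)+O(\eta I_i). \tag{14}$$

Estimates (11) and (14) hold for every segmentation. Assumption 1 gives $\eta\to0$, and Assumption 3 with (1) bounds $I_i/V_i^{1+2/d}$ uniformly in $m$ and $i$. Thus (11) gives (5), and summing (14) gives (6). Finally, (7) follows from (6), (13) and (1). ∎

### A.2 Proof of Corollary 5

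Let $w_m$ equal $w(x_i)$ on $A_i$. By uniform continuity and Assumption 1, $w_m\to w$ uniformly. Since $\min_Q\lambda>0$, we also have $\lambda_m^{-2/d}\to\lambda^{-2/d}$ uniformly. Therefore
$$m^{2/d}\sum_{i=1}^mw(x_i)M_iV_i^{1+2/d}=\int_Q\frac{w_m\,\mu_m}{\lambda_m^{2/d}}\ \longrightarrow\ \int_Q\frac{w\,\mu}{\lambda^{2/d}} .$$
Likewise, $m^{2/d}\sum_iV_i^{1+2/d}=\int_Q\lambda_m^{-2/d}$ is bounded, so the remainder in (7) is $o(m^{-2/d})$. Substituting both facts into (7) proves the claim. ∎

### A.3 Proof of Theorem 6: The Minimizing Density

This is the classical Hölder argument, written pointwise. Put $\alpha=2/d$. For $s,v\ge0$,
$$\frac{s^{1+\alpha}}{v^\alpha}\ge(1+\alpha)s-\alpha v,$$
with equality exactly when $s=v$. For $v>0$ this is Bernoulli's inequality $z^{1+\alpha}\ge1+(1+\alpha)(z-1)$ at $z=s/v$, multiplied by $v$. For $v=0$ it follows from our conventions.

Take $s=\lambda^*(x)$ and $v=\lambda(x)$, and integrate. Since $w=(Z\lambda^*)^{1+\alpha}$ and both densities integrate to one,
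$$\int_Q\frac{w}{\lambda^{\alpha}}\ge Z^{1+\alpha},$$
with equality exactly when $\lambda=\lambda^*$ almost everywhere. ∎

## Appendix B. Proofs for One-Dimensional Inputs

### B.1 Proofs of Theorems 1 and 2

An interval has $J_i=I_i=\Delta_i^3/12$ and $M_i=1/12$. Thus Assumptions 3 and 4 hold automatically, and the right sides of (6) and (7) have the same leading term. Theorem 1 is therefore Theorem 4 with $d=1$, and the calculation in Appendix A.2 gives the equality (4). The minimization is Theorem 6 with $d=1$. ∎

### B.2 Proof of Corollary 3

We may assume that $\beta$ is nonconstant. Fix $\tau\in(0,1)$.

For the upper bound, let $\lambda=(1-\tau)\lambda^*+\tau$, and cut $[0,1]$ into $m$ intervals of $\lambda$-mass $1/m$. Their lengths are at most $1/(\tau m)$, and on each of them $\lambda_m$ is the average of $\lambda$. Hence Assumptions 1 and 2 hold, and (4) applies with $\int_0^1w/\lambda^2\le Z^3/(1-\tau)^2$.

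For the lower bound, take any segmentation into $m$ intervals and add the breakpoints $j/k$ for $0<j<k$, where $k=\lceil\tau m\rceil$. Refinement cannot increase the approximation error. The refined segmentation has at most $(1+\tau)m$ intervals, whose lengths satisfy $\Delta_i\le1/(\tau m)$ and hence $\sum_i\Delta_i^3\le(\tau m)^{-2}$. Summing (14) over these intervals and using convexity of the cube on $[0,\infty)$ gives
$$\mathcal E_{\rm app}-\sigma_\epsilon^2\ge\frac1{12}\sum_i\big(w(x_i)^{1/3}\Delta_i\big)^3-o(m^{-2})\ge\frac{\big(\sum_iw(x_i)^{1/3}\Delta_i\big)^3}{12(1+\tau)^2m^2}-o(m^{-2}).$$
The last sum is a Riemann sum converging to $Z$. This convergence and the remainder are both uniform over the original segmentations, because they are controlled by the mesh bound $1/(\tau m)$.

Multiply both bounds by $m^2$, let $m\to\infty$, and then let $\tau\to0$. ∎

## Appendix C. Proof of Theorem 7: The Estimation Error

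We use the following inequality of Hoeffding (1963). If $\overline Y$ is the average of $k\ge1$ independent variables with mean $c$, each taking values in an interval of length $R$, then
$$\Pr\big[(\overline Y-c)^2>uR^2\big]\le2e^{-2uk}\qquad\text{for all }u\ge0 .$$

Condition on the set of examples routed to $A_i$. Their $n_i$ outputs are then independent, each distributed as $y$ given $x\in A_i$. This distribution has mean $c_i^{\rm opt}$, which proves unbiasedness. For bounded noise, it is supported in an interval of length $R_i$.

Let $B_i(u)$ be the event that $n_i=0$ or $(\widetilde c_i-c_i^{\rm opt})^2>uR_i^2$. Hoeffding's inequality gives
$$\Pr[B_i(u)\mid n_i]\le2e^{-2un_i}, \tag{15}$$
and this bound also holds for $n_i=0$, where its right side is $2$.

**Part (a).** The count $n_i$ is binomial with parameters $n$ and $\rho_i$. For $0\le u\le\frac12$ we have $1-e^{-2u}\ge2u-2u^2\ge u$. Averaging (15) therefore gives
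$$\Pr[B_i(u)]\le2\big(1-\rho_i(1-e^{-2u})\big)^n\le2e^{-n\rho_iu}.$$
Take $u_i=\ln(2m/\delta)/(n\rho_i)$, which is at most $\frac12$ by hypothesis. Then $\Pr[B_i(u_i)]\le\delta/m$. With probability at least $1-\delta$ none of these $m$ events occurs, and in that case
$$\mathcal E_{\rm est}\le\sum_{i=1}^m\rho_iu_iR_i^2=\frac{\ln(2m/\delta)}n\sum_{i=1}^mR_i^2 .$$

**Part (b).** Put $N=n\rho_i$ and $u=\gamma^2/N$. Then
$$\Pr[B_i(u)\mid n_i]\le2e^{-\gamma^2}+2^{N/2-n_i}.$$
Indeed, this follows from (15) when $n_i\ge N/2$, and otherwise the last term exceeds $1$. The expectation of the last term is
$$2^{N/2}(1-\rho_i/2)^n\le(2/e)^{N/2}\le e^{-N/8}\le\widetilde\delta .$$
Hence $\Pr[B_i(u)]\le2e^{-\gamma^2}+\widetilde\delta$, as required. ∎
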